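# Sparse Solution of Underdetermined Linear Equations beyond the Coherence Bound via Guided Thresholding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be an $M\times N$ matrix with $M\le N$, unit columns and coherence $\mu$. The sparsest solution of $y=Ax$ can be found in polynomial time when its sparsity $k$ is less than $(1+1/\mu)/2$. This paper studies the cost of the problem beyond that bound. We show that, for every $A$, $y$ and $k$, all solutions supported on at most $k$ linearly independent columns can be listed deterministically with $N^{O((1+\mu^2k^2)\log N)}$ arithmetic operations. Nothing is assumed about uniqueness, conditioning or dynamic range. At the same cost, one can compute a vector with at most $166k$ nonzero components whose residual is no larger than that of the best $k$-term approximation. Conversely, under the Exponential Time Hypothesis, for each fixed rational $0<\beta<1/2$ the instances with $\mu k\le k^\beta$ require time $N^{\Omega(k^{2\beta})}$. In this range the exponent is therefore optimal up to one factor $\log N$. The constants are large, and the algorithm is not intended for practical use.

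## 1. Introduction

Many problems in signal processing ask for a solution with few nonzero components of a linear system

$$y=Ax, \tag{1.1}$$

where $A\in\mathbf R^{M\times N}$, $M\le N$, has columns $A_1,\dots,A_N$ of unit Euclidean norm. The basic formulation is

$$\min_x\|x\|_0\quad\text{s.t.}\quad y=Ax. \tag{1.2}$$

This problem is NP-hard [1], and exhaustive search for a solution with $k$ nonzero components examines $\binom Nk$ supports.

Greedy, relaxed and thresholding methods avoid this search when the coherence

$$\mu=\max_{i\ne j}|\langle A_i,A_j\rangle|$$

is small. Basis pursuit (BP) and orthogonal matching pursuit (OMP) succeed if $k<(1+1/\mu)/2$ [2, 3, 4]. Extending work of Maleki [5], Zeng, Lin and Xu [6] proved that a wide class of adaptively iterative thresholding (AIT) algorithms succeeds if $\mu k<1/(3+c)$, where $c\in[0,1]$ depends on the thresholding function. Their proof recruits the support sequentially, from the large components to the small ones.

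Coherence is easy to compute, but these guarantees all need $\mu k$ to be below a small constant. Much less is known for larger $\mu k$. There are algorithms for special pairs of bases [7], and a conditional hardness result for approximation when $\mu k$ is a power of $k$ [8]. The problem also changes in nature. A set of $1+1/\mu$ columns can be dependent, or arbitrarily close to dependent. Hence there may be many sparse solutions, and even the largest components of a solution may be almost invisible in $y$.

In this paper we show that coherence controls the cost of (1.2) at every sparsity level. The problem can be solved with

$$N^{O((1+\mu^2k^2)\log N)} \tag{1.3}$$

operations, where $k$ is the optimal value. This is quasi-polynomial whenever $\mu k$ is bounded by a power of $\log N$, and it is $N^{o(k)}$ for $\log N\ll k\ll1/(\mu^2\log N)$. The method extends to approximate solutions. Under the Exponential Time Hypothesis (ETH), we also show that the quadratic dependence on $\mu k$ is necessary when $\mu k$ is a fixed power of $k$ below $\sqrt k$.

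The algorithm follows the sequential recruitment of [6] and consults a short *hint* whenever the correlations are unreliable. We prove that one hint of length $O((1+\mu^2k^2)\log N)$ suffices for the entire run, however many scales the solution has and however ill-conditioned its support is. All hints of this length are then tried.

Section 2 describes the algorithm and Section 3 states the results. Sections 4 and 5 contain the proofs. Section 6 discusses related work, and Section 7 concludes.

## 2. Guided Thresholding Algorithm

### 2.1. Notation

We assume $N\ge2$ and $1\le k\le N$. For an index set $T$, let $T^c$ be its complement, $A_T$ the corresponding submatrix, and $P_T$ the orthogonal projection onto the range of $A_T$. The vector $x_T$ equals $x$ on $T$ and vanishes elsewhere. We write

$$E=A^{\mathsf T}A-I,$$

so that $E$ has zero diagonal and entries of modulus at most $\mu$.

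A solution of (1.1) is *basic* if the columns on its support are linearly independent. Every sparsest solution is basic, since otherwise a null vector could be used to cancel one of its components.

The algorithm uses the parameters

$$\ell=\lceil\log_2(2N)\rceil,\qquad\theta=1000\Big(\mu^2k+\frac1k\Big)\ell,\qquad\eta=\frac1{16\theta}. \tag{2.1}$$

Note that $\theta\ge\mu$ and $\theta k=1000(1+\mu^2k^2)\ell$.

### 2.2. The GT Algorithm

Suppose that $y=Ax$ and that a set $T$ has been recruited. For $j\notin T$, the correlations $z=A^{\mathsf T}(y-P_Ty)$ satisfy

$$z_j=x_j+(Ex_{T^c})_j-\langle A_j,P_TAx_{T^c}\rangle .$$

If the last two terms are small, the largest correlation identifies a new index of the support. Otherwise, the guided thresholding (GT) algorithm cancels them approximately before it thresholds.

A *correction* is a triple $(a,p,q)$, where $a\ge0$ is an integer and $p,q\in\mathbf Z^N$. Its *length* is $1+a+\|p\|_1+\|q\|_1$. A *hint* consists of a set $J$ of excluded indices and a collection of corrections carrying distinct labels in $\{0,\dots,4k\}$. Its length is $|J|$ plus the lengths of its corrections.

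**Algorithm 1: Guided thresholding with a given hint.** Ties are resolved in favour of the smallest index.

- **Step 1.** Set $T=\emptyset$.
- **Step 2.** Record $T$ and put $Q=(T\cup J)^c$. Stop if $Q$ is empty.
- **Step 3.** If some $j\in Q$ has $\|P_TA_j\|_2^2>\theta$, add one such $j$ to $T$ and go to Step 6.
- **Step 4.** Compute $z=A^{\mathsf T}(y-P_Ty)$ and $Z=\max_{j\in Q}|z_j|$. If no correction has label $|T|$, add to $T$ one $j\in Q$ with $|z_j|=Z$ and go to Step 6.
- **Step 5.** Let $(a,p,q)$ be the correction with label $|T|$, and compute
$$\hat z=\frac{a}{16Z}\,z-\eta\,(Ep-A^{\mathsf T}P_TAq),$$
omitting the first term if $Z=0$. Add to $T$ all $j\in Q$ with $|\hat z_j|>7/16$.
- **Step 6.** Stop if $T$ did not grow or if $|T|>4k$. Otherwise return to Step 2.

Let $\mathcal T$ be the family of all sets recorded over all hints of length at most $25000\,\theta k$. Each member of $\mathcal T$ has at most $4k$ elements.

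A hint of length $w$ can be written as a word of length $w$ over an alphabet of size $O(N)$. One uses a letter for each element of $J$, for each label, and for each signed unit of $a$, $p$ and $q$. Each run takes polynomially many arithmetic operations and comparisons. Thus (1.3) bounds both $|\mathcal T|$ and the cost of computing $\mathcal T$.

Only the set $T$ is carried from one iteration to the next. For rational data, the bit complexity is therefore (1.3) times a polynomial in the input length.

## 3. Complexity Analysis of the GT Algorithm

The main result holds without any restriction on $\mu k$.

**Theorem 1.** *Let $A\in\mathbf R^{M\times N}$, $M\le N$, have unit columns and coherence $\mu$. Let $y\in\mathbf R^M$ and $1\le k\le N$. Each of the following can be computed deterministically with $N^{O((1+\mu^2k^2)\log N)}$ arithmetic operations and comparisons, where the implied constant is absolute.*

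*(i) The list of all basic solutions of $y=Ax$ with $\|x\|_0\le k$.*

*(ii) A family $\mathcal T$ of sets of size at most $4k$ such that, for every $x$ with $\|x\|_0\le k$, some $T\in\mathcal T$ satisfies*

$$\|x_{T^c}\|_1\le7\sqrt k\,\|y-Ax\|_2. \tag{3.1}$$

*(iii) A vector $\hat x$ with $\|\hat x\|_0\le166k$ and*

$$\|y-A\hat x\|_2\le\min_{\|x\|_0\le k}\|y-Ax\|_2. \tag{3.2}$$

For example, let $\mu=O(M^{-1/2})$, let $N$ be polynomial in $M$, and let $k$ be of order $M^{0.6}$. Exhaustive search examines $\exp(\Omega(M^{0.6}))$ supports, whereas Theorem 1 costs $\exp(O(M^{0.2}\log^2M))$ for every such matrix.

**Corollary 1.** *Let $A$ be as in Theorem 1.*

*(i) If (1.2) has optimal value $k$, all its minimizers can be found at the cost (1.3), without knowledge of $k$.*

*(ii) The minimal linearly dependent sets of at most $k$ columns can be listed at the cost (1.3). In particular, (1.3) bounds their number.*

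**Proof.** For (i), apply Theorem 1(i) with sparsity levels $1,2,\dots$ until a solution appears. For (ii), fix $i$. The minimal dependent sets containing $i$ correspond to the basic representations of $A_i$ by the other columns, and Theorem 1(i) lists these. ∎

It follows that the problem restricted to $\mu k\le(\log N)^{O(1)}$ is not NP-hard, unless all of NP has quasi-polynomial algorithms.

For the converse, recall that ETH asserts the existence of $c_0>0$ such that 3-SAT on $n$ variables has no deterministic algorithm with running time $O(2^{c_0n})$.

**Theorem 2.** *Assume ETH and fix a rational $\beta\in(0,1/2)$. There is $c>0$ with the following property. No deterministic algorithm decides whether $y=Ax$ has a solution with $\|x\|_0\le k$, on all rational instances with unit columns and $\mu k\le k^\beta$, in time $N^{ck^{2\beta}}$ times a polynomial in the input length.*

On the same instances, Theorem 1 gives $N^{O(k^{2\beta}\log N)}$.

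**Remark 1.** For the listing problems there are also unconditional lower bounds. The instances constructed in Section 5 have $N^{\Omega(k^{2\beta})}$ basic solutions with at most $k+1$ nonzero components.

Moreover, the factor $\log N$ cannot simply be deleted from Corollary 1(ii). Let $A$ be the union of the standard and Walsh bases in dimension $M=4^r$. Each $r$-dimensional subspace $V\subset\mathbf F_2^{2r}$ gives the familiar null vector $(\mathbf 1_V,-\mathbf 1_{V^\perp})$. Its support has size $2/\mu$, the least possible for a pair of orthonormal bases [9]. There are at least $2^{r^2}=N^{\Omega(\log N)}$ such subspaces.

## 4. Proof of Theorem 1

We need four lemmas. The first deals with ill-conditioning. It shows that, after a few columns are excluded, any support can be enlarged so that all remaining columns have small projections onto its span.

**Lemma 1.** *Let $|S_0|\le2k$. There are disjoint sets $U\supset S_0$ and $J$, with $|U|\le4k$ and $|J|\le64\mu^2k^2$, such that*

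$$\|P_UA_j\|_2^2\le\theta\qquad\text{for all }j\notin U\cup J. \tag{4.1}$$

*If $A_{S_0}$ has independent columns, then so does $A_U$.*

**Proof.** If $\theta\ge1$, take $U=S_0$ and $J=\emptyset$. Assume $\theta<1$ and put

$$K=2k,\qquad D=4\mu^2K^2,\qquad\delta=K^{-3}.$$

Let $b_j=(I-P_{S_0})A_j$. For $F\subset S_0^c$ with $|F|\le K$, let $B_F$ be the matrix with columns $b_j$, $j\in F$. Let $\gamma_1\le\gamma_2\le\cdots$ be the eigenvalues of $\Gamma_F=B_F^{\mathsf T}B_F$.

*Step 1: the spectrum of $\Gamma_F$.* We claim that

$$\sum_i(1-\gamma_i)_+^2\le D,\qquad\sum_i(\gamma_i-1)_+^2\le\frac D4,\qquad\sum_i(1-\gamma_i)\le2D. \tag{4.2}$$

For the Gram matrix of any $n$ columns of $A$, the squared deviations of the eigenvalues from $1$ sum to at most $\mu^2n^2$. Indeed, this sum is the squared Frobenius norm of a principal submatrix of $E$.

There is a linear map extending each $u\in\mathbf R^F$ to $\tilde u\in\mathbf R^{S_0\cup F}$ with $A_{S_0\cup F}\tilde u=B_Fu$. Since $\|\tilde u\|_2\ge\|u\|_2$, the min-max principle shows that $\gamma_i$ is at least the $i$-th smallest eigenvalue of the Gram matrix of $A_{S_0\cup F}$. This gives the first inequality. The second follows from $\Gamma_F\preceq A_F^{\mathsf T}A_F$.

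The third sum equals $\sum_{j\in F}\|P_{S_0}A_j\|_2^2$. Split the range of $A_{S_0}$ orthogonally as $W_1\oplus W_0$, where $W_1$ is spanned by the left singular vectors with squared singular value at least $1/2$. Then $\dim W_0\le4\mu^2K^2=D$. For $j\in F$,

$$\|P_{W_1}A_j\|_2^2\le2\|A_{S_0}^{\mathsf T}A_j\|_2^2\le2\mu^2K,$$

so $W_1$ contributes at most $D/2$ to the sum. The contribution of $W_0$ is $\operatorname{tr}(P_{W_0}A_FA_F^{\mathsf T})$. This is at most the sum of the $\dim W_0$ largest eigenvalues of $A_FA_F^{\mathsf T}$. By Cauchy–Schwarz, that sum is at most $D+\sqrt D\,\mu K=3D/2$. This proves (4.2).

For every $\gamma\ge0$,

$$\ln(\gamma+\delta)\ge(\gamma-1)-4\ln(1/\delta)(\gamma-1)^2.$$

For $\gamma\ge1/2$ this follows from $\ln(1+t)\ge t-t^2$, valid for $t\ge-1/2$. For $\gamma<1/2$ the right side is at most $\ln\delta$. Summing over the eigenvalues and using $\ln(1/\delta)\ge1$, we obtain

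$$\ln\det(\Gamma_F+\delta I)\ge-7D\ln(1/\delta)=-84\mu^2K^2\ln K. \tag{4.3}$$

*Step 2: the choice of $F$.* For $j\notin S_0\cup F$, define

$$\rho_j(F)=\min_u\big\{\|b_j-B_Fu\|_2^2+\delta\|u\|_2^2\big\}.$$

By the Schur complement formula, adding $j$ to $F$ multiplies $\det(\Gamma_F+\delta I)$ by $\rho_j(F)+\delta$.

Start with $F=\emptyset$. While $|F|<K$ and some $j$ has $\rho_j(F)<1-\theta/2$, add that $j$. Since $\delta\le\theta/4$, each addition multiplies the determinant by at most $1-\theta/4$. If $|F|$ reached $K$, then (4.3) would give

$$\theta\le336\mu^2K\ln K=672\mu^2k\ln(2k),$$

contrary to (2.1). The process therefore ends with

$$\rho_j(F)\ge1-\theta/2\qquad\text{for all }j\notin S_0\cup F. \tag{4.4}$$

*Step 3: the choice of $J$.* Let the columns of $V\in\mathbf R^{F\times r}$ be orthonormal eigenvectors of $\Gamma_F$ for all its eigenvalues below $1/2$. By (4.2), $r\le4D=64\mu^2k^2$.

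Choose $r$ rows $J\subset F$ whose submatrix $V_J$ has the largest determinant in modulus, with $J=\emptyset$ if $r=0$. By Cramer's rule, all entries of $VV_J^{-1}$ have modulus at most $1$. Hence $\|v\|_2\le K\|v_J\|_2$ for every $v$ in the range of $V$.

Let $u\in\mathbf R^F$ vanish on $J$. Write $u=v+w$, with $v$ in the range of $V$ and $w$ orthogonal to it. Then $v_J=-w_J$, and so

$$\|u\|_2^2\le(K^2+1)\|w\|_2^2\le4K^2\|B_Fu\|_2^2. \tag{4.5}$$

Put $U=S_0\cup(F\setminus J)$. By (4.5), the vectors $b_j$, $j\in F\setminus J$, are independent. This proves the last assertion of the lemma.

Finally, let $j\notin U\cup J=S_0\cup F$. Write the projection of $b_j$ onto the range of $B_{F\setminus J}$ as $B_Fu$ with $u_J=0$. Then $\|B_Fu\|_2\le1$ and $\|b_j-B_Fu\|_2^2=1-\|P_UA_j\|_2^2$. From (4.4) and (4.5),

$$1-\theta/2\le1-\|P_UA_j\|_2^2+4K^2\delta.$$

Since $4K^2\delta=2/k\le\theta/2$, this is (4.1). ∎

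The next lemma constructs the corrections. Their length is linear in the size $s$ of the interference, which will allow us to sum over all scales.

**Lemma 2.** *Suppose that $\|P_TA_j\|_2^2\le\theta$ for all $j\in Q$, and let $1/(100\theta)<s\le3k$. Let $u,f\in\mathbf R^N$ have $\ell_1$-norm at most $s$, with $f$ supported on $Q$. Let $w$ be in the range of $A_T$, with $\|w\|_2^2\le s$. Then there are $p,q\in\mathbf Z^N$ with $\|p\|_1+\|q\|_1\le1300\,\theta s$ such that, for all $j\in Q$,*

$$|(Eu-\eta Ep)_j|\le\frac1{16},\qquad|\langle A_j,\,P_TAf+w-\eta P_TAq\rangle|\le\frac1{16}. \tag{4.6}$$

**Proof.** Let $n=\lceil s/\eta\rceil$. Since $\eta<7s$, we have $s\le n\eta\le8s$, and thus $n\le128\theta s$.

The vector $u/(n\eta)$ lies in the convex hull of $0$ and the signed coordinate vectors. Let $p$ be the sum of $n$ independent random vectors from this set, each with mean $u/(n\eta)$. Then $\eta(Ep)_j$ has mean $(Eu)_j$ and is a sum of $n$ independent terms in $[-\eta\mu,\eta\mu]$. Moreover,

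$$2n\eta^2\mu^2\le\frac{3\mu^2k}\theta\le\frac3{1000\,\ell}.$$

By Hoeffding's inequality, the first bound in (4.6) fails for some $j$ with probability at most $2N\exp(-1000\ell/768)<1$. Fix a $p$ for which it holds. Then $\|p\|_1\le n$.

Sample $q$ in the same way from $f$, using only coordinates in $Q$. By independence,

$$\mathbb E\|P_TA(f-\eta q)\|_2^2\le n\eta^2\theta\le s/2.$$

We may therefore fix $q$ with $\|q\|_1\le n$ such that $v=P_TAf+w-\eta P_TAq$ satisfies $\|v\|_2^2\le4s$.

While some $j\in Q$ has $|\langle A_j,v\rangle|>1/16$, add $\operatorname{sign}\langle A_j,v\rangle$ to $q_j$ and update $v$. Since $v$ lies in the range of $A_T$, each update decreases $\|v\|_2^2$ by at least

$$\frac{2\eta}{16}-\eta^2\theta=\frac\eta{16}.$$

There are at most $64s/\eta=1024\theta s$ updates, after which the second bound holds. In total, $\|p\|_1+\|q\|_1\le2n+1024\theta s\le1280\theta s$. ∎

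For the remaining two lemmas, fix $x$ with support $S$, $|S|\le k$. Put $e=y-Ax$ and $\sigma=\|e\|_2$. We first split off the part of $e$ that correlates strongly with the columns. Let $g$ minimize

$$\|e-Ag\|_2^2+\frac1k\|g\|_1^2,$$

and define

$$\lambda=\|g\|_1/k,\qquad\bar e=e-Ag,\qquad\bar x=x+g.$$

The optimality condition is $A^{\mathsf T}\bar e\in\lambda\,\partial\|g\|_1$. It implies $\langle\bar e,Ag\rangle=k\lambda^2$, and hence

$$\|A^{\mathsf T}\bar e\|_\infty\le\lambda,\qquad\|\bar e\|_2^2+2k\lambda^2\le\sigma^2. \tag{4.7}$$

If $x$ solves (1.1), then $g$, $\lambda$ and $\bar e$ all vanish.

The set $S_0=S\cup\{j:|g_j|>\lambda\}$ has at most $2k$ elements, and

$$|\bar x_j|\le\lambda\qquad\text{for }j\notin S_0. \tag{4.8}$$

Let $U$ and $J$ be given by Lemma 1. For $T\subset U$, define

$$\tau=\|\bar x_{T^c}\|_\infty,\qquad\nu=\|P_Te\|_2,\qquad m=\sum_{j\in S\setminus T}|\bar x_j|+k\lambda.$$

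Both $x_{T^c}$ and $x_{T^c}+g$ have $\ell_1$-norm at most $m$. We call $T$ *terminal* if

$$\tau\le\max\{8\lambda,\ \nu/\sqrt k\}.$$

If $T$ is not terminal, we define its *load* by

$$s=\frac m\tau+\frac{\nu^2}{\tau^2}.$$

In that case $s\le k+k/8+k\le3k$.

**Lemma 3.** *Suppose that Algorithm 1, with excluded set $J$, has recorded a nonterminal set $T\subset U$. Then $Q\ne\emptyset$, and in each of the following cases $T$ grows and stays inside $U$.*

*(i) Step 3 adds an index.*

*(ii) Step 3 adds no index, $\theta s\le1/100$, and no correction has label $|T|$.*

*(iii) Step 3 adds no index, $\theta s>1/100$, and a suitable correction of length at most $3450\,\theta s$ has label $|T|$. In this case the new value of $\tau$ is at most $3/4$ of the old one.*

**Proof.** Since $\tau>8\lambda$, an index attaining $\tau$ lies in $S_0\setminus T\subset Q$, by (4.8). Thus $Q\ne\emptyset$.

In case (i), the added index satisfies $\|P_UA_j\|_2^2\ge\|P_TA_j\|_2^2>\theta$ and $j\notin J$. So $j\in U$ by (4.1).

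In the other cases, $\|P_TA_j\|_2^2\le\theta$ for all $j\in Q$. The vector $x_{T^c}$ is supported on $Q$, and

$$y-P_Ty=A(x_{T^c}+g)+\bar e-P_T(Ax_{T^c}+e).$$

For $j\in Q$, it follows that

$$z_j=\bar x_j+\langle A_j,\bar e\rangle+\xi_j,\qquad\xi_j=\big(E(x_{T^c}+g)\big)_j-\langle A_j,P_TAx_{T^c}+P_Te\rangle. \tag{4.9}$$

Here

$$|\langle A_j,\bar e\rangle|<\frac\tau8,\qquad|\xi_j|\le\mu m+\theta m+\sqrt\theta\,\nu\le\big(2\theta s+\sqrt{\theta s}\big)\tau. \tag{4.10}$$

In case (ii), these bounds give $|z_j-\bar x_j|<\tau/4$ on $Q$. The index chosen in Step 4 then has $|\bar x_j|>\tau/2>\lambda$, so it lies in $S_0\subset U$.

In case (iii), apply Lemma 2 with

$$u=(x_{T^c}+g)/\tau,\qquad f=x_{T^c}/\tau,\qquad w=P_Te/\tau.$$

Let $a$ be an integer nearest to $16Z/\tau$. For $j\in Q$, the first term of $\hat z_j$ differs from $z_j/\tau$ by at most $1/32$. By (4.6), (4.9) and (4.10),

$$\Big|\hat z_j-\frac{\bar x_j}\tau\Big|\le\frac1{32}+\frac18+\frac18=\frac9{32}\qquad(j\in Q).$$

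If $j\in Q\setminus S_0$, then $|\hat z_j|\le13/32$, so $j$ is not added. If $j\notin T$ and $|\bar x_j|>3\tau/4$, then $j\in Q$ by (4.8) and $|\hat z_j|>15/32$, so $j$ is added. Hence $T$ grows inside $U$, and $\tau$ decreases as claimed.

It remains to bound the length. Since $100\theta s>1$,

$$Z/\tau\le\frac98+2\theta s+\sqrt{\theta s}\le125\,\theta s.$$

Thus $a\le2050\,\theta s$, and the length is at most $(100+2050+1300)\theta s$. ∎

The last lemma adds up these lengths. This is where the dynamic range disappears.

**Lemma 4.** *The family $\mathcal T$ contains a terminal set $T\subset U$.*

**Proof.** We build a hint along the run, starting with the set $J$. Whenever the current set is nonterminal, Step 3 adds no index and $\theta s>1/100$, we insert the correction from Lemma 3(iii) with label $|T|$. Since $|T|$ increases strictly, an insertion does not affect earlier iterations. By Lemma 3, the run stays inside $U$ and continues until it records a terminal set.

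Let $T_1\subset\dots\subset T_n$ be the sets at which corrections are used, with associated quantities $\tau_i$, $\nu_i$ and $s_i$. Along the run, $\tau$ never increases and $\nu$ never decreases. In particular, $\tau_{i+1}\le\frac34\tau_i$ and $\nu_i\le\nu_{i+1}$.

Fix $j\in S$. At the last $i$ with $j\notin T_i$, if there is one, we have $|\bar x_j|\le\tau_i$. Summing a geometric series backwards gives

$$\sum_{i:\,j\notin T_i}\frac{|\bar x_j|}{\tau_i}\le4.$$

Since $T_n$ is not terminal, we likewise have

$$\sum_i\frac{k\lambda}{\tau_i}\le\frac k2,\qquad\sum_i\frac{\nu_i^2}{\tau_i^2}\le\frac{16k}7.$$

Therefore $\sum_is_i\le4k+k/2+16k/7\le7k$. The hint has length at most

$$64\mu^2k^2+3450\cdot7\,\theta k\le25000\,\theta k,$$

so it is among those that are tried. ∎

**Proof of Theorem 1.** The family $\mathcal T$ is computed at the cost (1.3). Each part requires only polynomial additional work per member.

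(i) For each $T\in\mathcal T$ with independent columns, solve $A_Tv=y$. Keep the solution, extended by zeros, if it exists and has at most $k$ nonzero components. Every vector kept is a basic solution.

Conversely, let $x$ be a basic solution with $\|x\|_0\le k$. Then $\lambda=\nu=0$ and $S_0=S$. The terminal set of Lemma 4 has $\tau=0$, so $S\subset T\subset U$. The columns of $A_T$ are independent by Lemma 1, and thus $x$ is found.

(ii) Let $T$ be the terminal set for $x$, and put $\rho=\max\{8\lambda,\nu/\sqrt k\}$. Then

$$\|x_{T^c}\|_1\le m\le k(\tau+\lambda)\le\tfrac98k\rho. \tag{4.11}$$

By (4.7) and $\nu\le\sigma$, we have $\rho\le8\sigma/\sqrt{2k}$. Since $9/\sqrt2<7$, this proves (3.1).

(iii) Starting from each $T\in\mathcal T$, perform $162k$ steps of OMP. Each step adds a column most correlated with the residual and projects $y$ onto the span of all columns selected so far. Stop early if all correlations vanish. Output the least squares vector with the smallest final residual. It has at most $166k$ nonzero components.

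Let $x$ attain the minimum in (3.2), and let $T$ and $\rho$ be as in (ii). There is a decomposition

$$y=t+Au+w,\qquad t\in\operatorname{range}A_T,\quad\|u\|_1\le m,\quad\|w\|_2^2\le\sigma^2-\frac{k\rho^2}{32}. \tag{4.12}$$

If $\rho=8\lambda$, take $u=x_{T^c}+g$ and $w=\bar e$, and use (4.7). Otherwise take $u=x_{T^c}$ and $w=e-P_Te$, for which $\|w\|_2^2=\sigma^2-k\rho^2$.

We finish with the argument of [10]. Let $r_n$ be the residual after $n$ steps from $T$, kept constant after an early stop, and put $\Delta_n=\|r_n\|_2^2-\|w\|_2^2$. Since $r_n\perp t$,

$$\|r_n\|_2^2=\langle r_n,Au+w\rangle\le m\|A^{\mathsf T}r_n\|_\infty+\tfrac12\big(\|r_n\|_2^2+\|w\|_2^2\big).$$

Thus $\Delta_n\le2m\|A^{\mathsf T}r_n\|_\infty$. Also $\Delta_{n+1}\le\Delta_n-\|A^{\mathsf T}r_n\|_\infty^2$. If $\Delta_{n+1}>0$, then $m>0$, and these inequalities give

$$\frac1{\Delta_{n+1}}\ge\frac1{\Delta_n}+\frac1{4m^2}.$$

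Hence $\Delta_n\le4m^2/n$ for all $n\ge1$. For $n=162k$, (4.11) gives $\Delta_n\le k\rho^2/32$. By (4.12), $\|r_n\|_2\le\sigma$. ∎

## 5. Proof of Theorem 2

The Subset Sum problem asks whether some of $r$ given positive integers add up to a target $t$. Under ETH there is $c_1>0$ such that it cannot be decided in time $O(2^{c_1r})$, even for integers with $O(r)$ bits. This follows from the sparsification lemma [11] and the standard reduction from 3-SAT [12, Section 34.5.5].

We embed this problem into an incoherent system whose null space has dimension $d$, while $\mu k=O(\sqrt d)$.

**Lemma 5.** *Let $b,d\ge4$ be powers of $4$, and consider a Subset Sum instance with $r\le d(\log_2b-1)$. In time polynomial in $bd$ and the length of the instance, one can construct a rational matrix $A$ with unit columns, a rational vector $y$ and an integer $k$ such that*

$$M=N-d,\qquad2bd\le k\le N\le3bd,\qquad\mu\le\frac1{b\sqrt d},$$

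*and $y=Ax$ has a solution with $\|x\|_0\le k$ if and only if the instance is solvable.*

**Proof.** Split the integers into $d$ groups of size at most $\log_2b-1$. Let $W_i$ be the set of subset sums of group $i$, enlarged by integers greater than $t$ so that $|W_i|=b-1$. The instance is solvable exactly when $t=w_1+\dots+w_d$ for some $w_i\in W_i$.

Consider the following $m=d(b-1)+1$ equations in $u\in\mathbf R^d$:

$$u_i=w\quad(1\le i\le d,\ w\in W_i),\qquad u_1+\dots+u_d=t. \tag{5.1}$$

Their coefficient matrix $C\in\{0,1\}^{m\times d}$ satisfies $C^{\mathsf T}C=bI+(\mathbf 1\mathbf 1^{\mathsf T}-I)$.

*The matrix.* Let $H_b$ and $H_d$ be the orthogonal Walsh–Hadamard matrices of orders $b$ and $d$. They are rational, and the first column of $H_b$ is constant. Put $n=bd$. Let $R$ be the Kronecker product of $I_d$ with this first column, and let $R_\perp$ be the Kronecker product of $I_d$ with the remaining columns. Then $[R\ \ R_\perp]$ is an orthogonal $n\times n$ matrix. Each row of $R$ has one nonzero entry, equal to $1/\sqrt b$.

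The rational numbers

$$\alpha=\frac{4d-1}{4d+1},\qquad\varepsilon=\frac{4\sqrt d}{(4d+1)\sqrt b}$$

satisfy $\alpha^2+b\varepsilon^2=1$ and $\varepsilon\le1/\sqrt{bd}$. Define

$$A=\begin{pmatrix}I_n&-\alpha RH_dR^{\mathsf T}&0\\0&R_\perp^{\mathsf T}&0\\0&-\varepsilon CR^{\mathsf T}&I_m\end{pmatrix},\qquad N=2n+m,\qquad k=N-d-1.$$

The first and third blocks of columns together are orthonormal. Their inner products with the columns of the second block have modulus at most $\alpha/(b\sqrt d)$ and $\varepsilon/\sqrt b$, respectively. The second block has Gram matrix

$$\alpha^2RR^{\mathsf T}+R_\perp R_\perp^{\mathsf T}+\varepsilon^2RC^{\mathsf T}CR^{\mathsf T}=I+\varepsilon^2R(\mathbf 1\mathbf 1^{\mathsf T}-I)R^{\mathsf T}.$$

The last term has zero diagonal and entries of modulus at most $\varepsilon^2/b$. Thus all columns have unit norm and $\mu\le1/(b\sqrt d)$. The dimension bounds follow from $k=3bd-2d$.

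*The right-hand side.* The null space of $A$ is

$$\{(\alpha RH_du,\ Ru,\ \varepsilon Cu):u\in\mathbf R^d\}.$$

The $l$-th coordinate of this vector has the form $\kappa_l\langle c_l,u\rangle$, with a nonzero rational $\kappa_l$ and a nonzero $c_l\in\{0,\pm1\}^d$. For $l>2n$, the $c_l$ are the rows of $C$.

For $l>2n$, let $h_l$ be the corresponding right side in (5.1), and let $h_*\ge1$ be the largest of these numbers. For $1\le l\le2n$, put $h_l=B^l$, where $B=2(d+1)!\,h_*$. Let $y=Ax^0$ with $x^0_l=-\kappa_lh_l$. All these numbers have polynomial length. The solutions of $y=Ax$ are exactly the vectors

$$x_l=\kappa_l\big(\langle c_l,u\rangle-h_l\big),\qquad u\in\mathbf R^d. \tag{5.2}$$

*Correctness.* By (5.2), there is a solution with $\|x\|_0\le k$ if and only if some $u$ satisfies $d+1$ of the equations $\langle c_l,u\rangle=h_l$. A solution of the Subset Sum instance provides such a $u$ through (5.1).

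Conversely, suppose that $d+1$ of these equations hold. Choose a minimal dependent subfamily of their vectors $c_l$. By Cramer's rule, it satisfies a relation $\sum_l\gamma_lc_l=0$ with integer coefficients and $1\le|\gamma_l|\le d!$. Consequently $\sum_l\gamma_lh_l=0$.

Suppose the subfamily contains an index at most $2n$, and let $l$ be the largest such index. Its term has modulus at least $B^l$. The other terms have total modulus at most $d\cdot d!\,h_*B^{l-1}<B^l$, which is impossible.

So all equations of the subfamily come from (5.1). Being consistent, they include at most one equation $u_i=w$ for each $i$. Being dependent, they must include one for every $i$, together with the sum equation. Hence the Subset Sum instance is solvable. ∎

**Proof of Theorem 2.** The implied constants in this proof depend only on $\beta$. For a power of four $d\ge4$, let $b$ be the least power of four with

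$$bd\ge(9d)^{1/(2\beta)}.$$

Since $\beta<1/2$, we have $b\ge16$, $\log b=\Theta(\log d)$ and $bd<4(9d)^{1/(2\beta)}$.

Given a Subset Sum instance with $r$ integers of $O(r)$ bits, choose the least such $d$ with $d(\log_2b-1)\ge r$. Then $d\log d=O(r)$. Lemma 5 produces, in polynomial time, an equivalent system with

$$\mu k\le3\sqrt d\le(bd)^\beta\le k^\beta,\qquad k^{2\beta}\le108d,\qquad\log N=O(\log d).$$

An algorithm with the running time in the statement would decide Subset Sum in time $2^{O(cr)}r^{O(1)}$. For small enough $c$, this contradicts ETH. ∎

To verify the first claim of Remark 1, take any $u\in W_1\times\dots\times W_d$ in (5.2). The resulting solution vanishes on $d$ coordinates whose vectors $c_l$ form a basis of $\mathbf R^d$. No nonzero null vector vanishes on all of these coordinates, so the solution is basic. It has at most $N-d=k+1$ nonzero components, and there are $(b-1)^d=N^{\Omega(k^{2\beta})}$ choices of $u$.

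## 6. Related Work

**(i) On algorithms under coherence.** Table 1 compares Theorem 1 with earlier worst-case guarantees.

*Table 1. Guarantees in terms of coherence.*

| Algorithm | Assumption | Output | Cost |
|---|---|---|---|
| BP, OMP [2, 3, 4] | $(2k-1)\mu<1$ | sparsest solution | polynomial |
| AIT [6] | $(3+c)k\mu<1$ | sparsest solution, in the limit | depends on dynamic range and accuracy |
| OMP [13] | $20k\mu\le1$ | $2k$ terms, at most 3 times the best error | polynomial |
| ProSparse [7] | spikes and Fourier basis, $k\mu<\sqrt2$ | all $k$-sparse solutions | polynomial |
| GT | any $k\mu$ | all basic $k$-sparse solutions | (1.3) |
| GT, then OMP | any $k\mu$ | $166k$ terms, at most the best error | (1.3) |

Within their ranges, the earlier algorithms are much faster than GT. To our knowledge, no quasi-polynomial algorithm had been published for general matrices with $\mu k$ equal to a large constant. Approximation with more than $k$ terms is also possible under a bound on a restricted condition number, as in [14], but coherence gives no such bound once $k\ge1+1/\mu$.

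Abo Khamis, Gilbert, Ngo and Rudra [15] introduced list versions of sparse approximation. They bounded the list size when $\mu k$ is small and the supports overlap little, and asked for listing algorithms. Theorem 1(i) gives one for exact basic solutions, with no condition on overlaps. They also observed that approximate solutions can have $N^{\Omega(k)}$ distinct supports even when $\mu=0$. This is why (3.1) allows a small tail outside $T$.

**(ii) On hardness.** Çivril [8] proved NP-hardness for every constant coherence. For $\mu\le k^{-1+\epsilon}$, he proved that constant-factor approximation with $k$ terms is hard unless Unique Games is in P. The reduction of Section 5 gives NP-hardness of the exact problem in the latter range, and Theorems 1 and 2 locate its exponent under ETH. An exponent of order $k^2/M$, up to logarithms, also occurs in the certification of the restricted isometry property of random matrices [16]. That is a different problem, posed in the average case.

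**(iii) On the tools.** Sequential recruitment, and the use of a set larger than the true support, come from the analyses in [5, 6]. The sampling in Lemma 2 is Maurey's empirical method [17], and the updates that follow it are the perceptron argument [18]. Enumerating small samples to obtain quasi-polynomial algorithms is familiar from [19, 20].

Lemma 1 combines the Frobenius norm argument for perturbed identity matrices (see [21]), a standard log-determinant potential, and the maximal volume principle [22]. Encoding Subset Sum as an unexpected linear dependence goes back at least to Khachiyan [23].

The contributions here are the enlarged support of Lemma 1, the resulting bound on the total length of the corrections over all scales, and the embedding of Lemma 5 with $\mu k=O(\sqrt d)$.

## 7. Conclusion

The coherence of a matrix with unit columns limits the difficulty of finding sparse solutions far beyond the range where it guarantees uniqueness. All basic solutions with at most $k$ nonzero components can be listed with $N^{O((1+\mu^2k^2)\log N)}$ operations, whatever their conditioning and dynamic range. At the same cost, $166k$ terms suffice to match the best $k$-term error. Under ETH, the exponent for the exact problem is optimal up to a factor $\log N$ when $\mu k$ is a fixed power of $k$ below $\sqrt k$.

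Two questions are left open. The first is whether the factor $\log N$ can be removed when $\mu k$ is large. The second is whether a nearly optimal error can be reached at a comparable cost with only $k$ terms.
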